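# Bounded curvature and non-saturation imply convergence of the augmented algorithm for fully complex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Xu, Zhang and Mandic for the augmented complex gradient algorithm assumes bounded weights, activations analytic on a disc containing all net inputs, and finitely many stationary points. We prove that the weights converge under two weaker conditions: the curvature of the error stays uniformly below the learning-rate threshold near the training path, and no neuron saturates. The second condition is automatic for polynomial, sine-type and elliptic activations. For tanh it means that the net inputs have bounded real parts, and it cannot be omitted. The proof rests on a uniform bound for the length of descent sequences of quasi-periodic analytic functions.

**Keywords:** Complex-valued neural networks; Augmented algorithm; Quasi-periodic functions; O-minimal geometry; Convergence

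## 1. Introduction

Fully complex-valued neural networks use analytic activations such as $\tanh$, $\sin$ and $\sinh$ (Kim & Adali, 2003). In their augmented form they receive both a signal and its conjugate, which suits noncircular data (Mandic & Goh, 2009). These activations are unbounded and periodic, and some have poles. Each of these features complicates the analysis of training.

Zhang, Liu, Xu, and Zhang (2014) proved convergence of fully complex backpropagation under a symmetry condition on the activations. Xu, Zhang, and Mandic (2015, Theorem 4.4) removed that condition and treated the augmented fully complex nonlinear gradient descent (AFCNGD) algorithm. They assume that (A1) the weights stay bounded and (A2) the activations are analytic on a disc containing all net inputs. They conclude that the gradient tends to zero if $\eta<2/L$, where $\eta$ is the learning rate and $L$ is a Lipschitz constant of the gradient. If also (A3) a compact region containing the iterates has only finitely many stationary points, then the weights converge.

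The Łojasiewicz inequality makes (A3) unnecessary (Absil, Mahony, & Andrews, 2005; Attouch, Bolte, & Svaiter, 2013). Ibragimov and Jentzen (2026) extend this approach to many optimizers, but still assume bounded iterates. For objectives definable in an o-minimal structure, Josz (2023) derives bounded iterates from bounded gradient-flow trajectories, and Do, Jentzen, and Kuckuck (2026) prove that unbounded flow trajectories converge in direction. However, no nonconstant periodic function is definable.

This obstacle matters especially for the augmented network. Replacing hidden weights $(\mathbf u,\mathbf v)$ by $(\mathbf u+\boldsymbol\xi,\mathbf v+\boldsymbol\xi^*)$ adds a real number to every net input $\mathbf u^T\mathbf z+\mathbf v^T\mathbf z^*$. For a sine network, the error and its derivatives therefore stay bounded along a whole subspace. With rational inputs, one can pass to a compact quotient. With incommensurate inputs, the error is only quasi-periodic, like $\cos t+\cos\sqrt2t$, which has infinitely many critical values and does not attain its infimum. The results above do not exclude an endless drift in such directions.

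The purpose of this paper is to exclude that drift, for the unmodified algorithm and with no genericity or width requirement. The contributions are the following.

- We bound uniformly the length of descent sequences of a quasi-periodic analytic function, provided they stay in a set that is compact modulo periods (Theorem 4.1). The frequencies are arbitrary. To our knowledge, even the boundedness of these sequences is new.
- We replace (A1)–(A3) by a curvature bound $L<2/\eta$ near the path and a non-saturation condition (Theorem 4.4). A tail of the run satisfies these two conditions *if and only if* the run converges to a point where the error is defined and has curvature below $2/\eta$.
- Under the same conditions, one constant bounds the total weight movement for all labels and initial errors below a given size, wherever the initial weights lie.
- For polynomial, sine-type and elliptic activations, the curvature condition alone suffices. For tanh, an example shows that it does not.

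Section 2 collects the tools, and Section 3 describes the algorithm. Section 4 contains the theorems and proofs, followed by examples in Section 5 and conclusions in Section 6.

## 2. Preliminaries

### 2.1. Notations

We write $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ for conjugation, transposition and conjugate transposition. Vectors carry the Euclidean norm and linear maps the operator norm. The frontier of a set is $\operatorname{fr}A=\overline A\setminus A$.

For a discrete subgroup $\Gamma$ of $\mathbb R^m$, a set is **$\Gamma$-compact** if it equals $K_0+\Gamma$ with $K_0$ compact. Such a set is closed, and its closed $\Gamma$-invariant subsets are again $\Gamma$-compact. It has positive distance from the complement of any open $\Gamma$-invariant set that contains it.

### 2.2. Activation functions and saturation

An activation is a nonconstant analytic function $h$ on a connected open set $D_h\subset\mathbb C$, together with a discrete group $\Lambda_h$ of periods of $h$ and $D_h$. We allow $\Lambda_h=\{0\}$. For meromorphic $h$, the domain $D_h$ is the complement of the poles.

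A set $Z\subset D_h$ is **unsaturated** if, for every $c>0$, the set $\{s\in Z:|h(s)|\le c\}$ lies in a $\Lambda_h$-compact subset of $D_h$. We call $h$ **non-saturating** if $D_h$ itself is unsaturated. The relevant cases are these.

- Compact subsets of $D_h$ are always unsaturated.
- Nonconstant polynomials and elliptic functions are non-saturating. So are $\sin$, $\cos$, $\sinh$ and $\cosh$, because $|\sin s|\ge\sinh|\operatorname{Im}s|$.
- For $\tanh$, with $\Lambda_h=\pi i\mathbb Z$, every strip $|\operatorname{Re}s|\le r$ with the poles removed is unsaturated.

### 2.3. Definable sets

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets are definable, as is the restriction of a real analytic function to a compact semialgebraic subset of its domain. Definability is preserved by first-order constructions. A family of sets is definable if it consists of the fibres of one definable set. We use three standard facts (van den Dries, 1998; van den Dries & Miller, 1996).

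**(F1)** A definable function on an interval is $C^1$ outside a finite set.

**(F2)** The finite members of a definable family have uniformly bounded cardinality.

**(F3)** A definable set is a finite disjoint union of definable cells, and a cell of dimension $e$ is homeomorphic to $\mathbb R^e$. For definable $A\neq\emptyset$, we have $\dim\overline A=\dim A$ and $\dim\operatorname{fr}A<\dim A$, where $\dim\emptyset=-\infty$.

We also use the theorem on Hausdorff limits, which goes back to Marker and Steinhorn (1994); see van den Dries (2005) and Lion and Speissegger (2004).

**(F4)** Consider a definable family of compact subsets of a fixed ball, all of dimension less than $e$. Every Hausdorff limit of nonempty members of this family is definable and has dimension less than $e$.

## 3. The learning algorithm and its curvature

Let $g$ and $f$ be the hidden and output activations. The samples are $(\mathbf z_j,d_j)\in\mathbb C^M\times\mathbb C$ for $1\le j\le J$, and not all $\mathbf z_j$ vanish. The vector $\mathbf w$ collects the output weights $\mathbf w_0\in\mathbb C^N$ and the hidden weights $\mathbf u_n,\mathbf v_n\in\mathbb C^M$ for $1\le n\le N$. The net inputs $s_{nj},p_j$, the outputs and the error are

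$$s_{nj}=\mathbf u_n^T\mathbf z_j+\mathbf v_n^T\mathbf z_j^*,\quad p_j=\sum_{n=1}^Nw_{0n}g(s_{nj}),\quad y_j=f(p_j),\quad E=\|\mathbf y-\mathbf d\|^2.\tag{1}$$

They are defined on the open set $\mathcal D$ where all $s_{nj}\in D_g$ and all $p_j\in D_f$. With the complex Jacobian $\mathbf A=\partial\mathbf y/\partial\mathbf w$, the AFCNGD algorithm of Xu et al. (2015) is

$$\mathbf w^{k+1}=\mathbf w^k-\eta\nabla_{\mathbf w^*}E(\mathbf w^k),\qquad \nabla_{\mathbf w^*}E=\mathbf A^H(\mathbf y-\mathbf d),\qquad\eta>0.\tag{2}$$

The real gradient of $E$ is $2\nabla_{\mathbf w^*}E$.

Let $\mathcal H_{\mathbf w}$ be the real derivative of $\nabla_{\mathbf w^*}E$ at $\mathbf w$. We call $\kappa(\mathbf w)=\|\mathcal H_{\mathbf w}\|$ the **curvature**. It is the local Lipschitz constant of $\nabla_{\mathbf w^*}E$.

Since $\mathbf y$ is holomorphic, $\mathcal H_{\mathbf w}[\boldsymbol\zeta]$ equals $\mathbf A^H\mathbf A\boldsymbol\zeta$ plus a term that is conjugate-linear in $\boldsymbol\zeta$. Hence $2\mathbf A^H\mathbf A\boldsymbol\zeta=\mathcal H_{\mathbf w}[\boldsymbol\zeta]-i\mathcal H_{\mathbf w}[i\boldsymbol\zeta]$, which gives

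$$\|\mathbf A(\mathbf w)\|^2\le\kappa(\mathbf w).\tag{3}$$

## 4. Convergence analysis

The *training path* is the polygonal line through $\mathbf w^0,\mathbf w^1,\dots$. We work with two assumptions.

**(B1)** There are $0<L<2/\eta$ and $\rho>0$ such that every $\mathbf w$ at distance at most $\rho$ from a point of the training path belongs to $\mathcal D$ and satisfies $\kappa(\mathbf w)\le L$. If $f'$ and $g'$ have no zeros, $\rho=0$ is allowed.

**(B2)** The net inputs $s_{nj}^k$ and $p_j^k$ of the iterates lie in unsaturated sets $Z_g$ and $Z_f$, respectively.

**Remark 4.1.** The proof of Xu et al. (2015) works with a training path in a compact subset of $\mathcal D$ on which $\kappa\le L<2/\eta$. In that setting, (B1) holds with a slightly larger $L$ and a small $\rho$, and (B2) holds with compact sets. Unlike (A1) and (A2), our assumptions do not confine the weights to a bounded region or the net inputs to a pole-free disc.

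We begin with a general theorem. Steps 1 and 2 of its proof adapt the known comparison of a trajectory with a curve of least slope (Kurdyka, 1998; D'Acunto & Kurdyka, 2021; see Josz, 2023, for discrete length bounds). The first inequality in (4) is the descent condition of Absil et al. (2005). The new ingredient is the recurrence and dimension argument in Steps 3 and 4.

**Theorem 4.1 (Length theorem for quasi-periodic functions).** *Let $\Gamma\subset\mathbb R^m$ be a discrete subgroup, $O\subset\mathbb R^m$ an open $\Gamma$-invariant set, and $P:O\to\mathbb R$ a real analytic $\Gamma$-periodic function. Let $K\subset O$ be $\Gamma$-compact, let $T:\mathbb R^\nu\to\mathbb R^m$ be linear, and let $\sigma,b>0$. Then there is $C<\infty$ with the following property.*

*Let $q\in\mathbb R^m$ and $\varphi(w)=P(q+Tw)$. Suppose that $w^0,\dots,w^l$ satisfy $q+Tw^k\in K$, and that the steps $\Delta^k=w^{k+1}-w^k$ satisfy*

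$$\varphi(w^k)-\varphi(w^{k+1})\ge\sigma\|\nabla\varphi(w^k)\|\,\|\Delta^k\|,\qquad\|\Delta^k\|\le b\|\nabla\varphi(w^k)\|.\tag{4}$$

*Then $\sum_{k<l}\|\Delta^k\|\le C$.*

**Proof.** Call such a sequence, together with its $q$, *admissible*. Put $P_0=\max_K|P|$.

Write $K_r$ for the closed $r$-neighbourhood of $K$, and choose $r>0$ with $K_{2r}\subset O$. Cover $K$ by the $\Gamma$-translates of finitely many open balls of radius $r/2$ centred in $K$. Let $W$ be the union of the concentric open balls of radius $r$. Then $W$ is $\Gamma$-invariant, $K_{r/2}\subset W\subset K_r$, and $W$ meets every ball in a semialgebraic set.

Fix $\delta>0$ with $3\delta\|T\|\le r$, and let $\mathbb B=\{v\in\mathbb R^\nu:\|v\|\le3\delta\}$. Define

$$\varphi_x(v)=P(x+Tv),\qquad x\in W,\ v\in\mathbb B.$$

The Hessians of these functions have a common bound $H$, and the family is definable when $x$ is restricted to a ball. Fix $\mu>0$ with

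$$(1+Hb)\nu\mu<\sigma\delta.\tag{5}$$

*Step 1: marked levels.* For $\ell$ in the interval $\varphi_x(\mathbb B)$, put

$$\alpha_x(\ell)=\min\{\|\nabla\varphi_x(v)\|:v\in\mathbb B,\ \varphi_x(v)=\ell\},$$

and let $\gamma_x(\ell)$ be the lexicographically least minimizer. Call an interior level $\ell$ *regular* if it has a neighbourhood on which $\gamma_x$ is $C^1$ and, for each coordinate $i$, both $\operatorname{sign}\gamma'_{x,i}$ and $\lfloor\gamma_{x,i}/\mu\rfloor$ are constant. Let $\mathcal M_x$ consist of the remaining levels in $\varphi_x(\mathbb B)$. For $x\notin W$, put $\mathcal M_x=\emptyset$.

The construction is $\Gamma$-periodic in $x$. It is definable for $x$ in any ball, because the integer parts take only finitely many values. Each $\mathcal M_x$ is finite by (F1). By (F2) and periodicity, there is an integer $R$ with

$$\#\mathcal M_x\le R\qquad\text{for all }x\in\mathbb R^m.\tag{6}$$

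Suppose that an open interval $I\subset\varphi_x(\mathbb B)$ misses $\mathcal M_x$. Then each coordinate of $\gamma_x$ is monotone on $I$ and varies by at most $\mu$. Differentiating $\varphi_x(\gamma_x(\ell))=\ell$ gives $1\le\alpha_x(\ell)\|\gamma_x'(\ell)\|$. Therefore

$$\int_I\frac{d\ell}{\alpha_x(\ell)}\le\nu\mu.\tag{7}$$

*Step 2: every block crosses a marked level.* A *block* is an admissible sequence whose length lies in $[\delta,2\delta]$. We claim that, for a block $w^0,\dots,w^l$ and any $c$ with $\|c-w^0\|\le\delta$,

$$\mathcal M_{q+Tc}\cap\big(\varphi(w^l),\varphi(w^0)\big)\ne\emptyset.\tag{8}$$

Indeed, $x=q+Tc$ lies in $K_{r/2}\subset W$, all points $w^k-c$ lie in $\mathbb B$, and $\varphi(w)=\varphi_x(w-c)$ for $w\in c+\mathbb B$.

Consider a step with $\Delta^k\ne0$. By (4), $\nabla\varphi(w^k)\neq0$, and on the segment $[w^k,w^{k+1}]$ the gradient has norm at most $(1+Hb)\|\nabla\varphi(w^k)\|$. Every level between $\varphi(w^{k+1})$ and $\varphi(w^k)$ is attained on this segment, so $\alpha_x$ obeys the same bound at those levels. Using (4) again,

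$$\|\Delta^k\|\le\frac{\varphi(w^k)-\varphi(w^{k+1})}{\sigma\|\nabla\varphi(w^k)\|}\le\frac{1+Hb}{\sigma}\int_{\varphi(w^{k+1})}^{\varphi(w^k)}\frac{d\ell}{\alpha_x(\ell)}.$$

If (8) failed, summing over $k$ and applying (7) and (5) would give a length below $\delta$. This proves (8).

*Step 3: a recurrent limit chain.* Suppose now that admissible sequences have unbounded lengths. By (4), $\sum_k\|\Delta^k\|^2\le2bP_0/\sigma$. Thus the steps longer than $\delta$ are uniformly bounded in number and in total length. Cutting at those steps leaves admissible sequences of arbitrarily large length whose steps are at most $\delta$. Dividing them greedily, we obtain concatenations of arbitrarily many blocks.

The *itinerary* of a concatenation is $(q+Tw^0\bmod\Gamma;\,v_0,v_1,\dots)$. Here $v_i$ is the displacement of block $i$, and $v_i=0$ after the last block. Itineraries belong to the compact metrizable space

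$$(K/\Gamma)\times\{v:\|v\|\le2\delta\}^{\mathbb N}.$$

Let $\Omega_t$ be the set of itineraries of concatenations of at least $t\ge1$ blocks. These sets are nonempty and nested, so $\Omega=\bigcap_t\overline{\Omega_t}$ is nonempty and compact. The continuous shift

$$S(x;v_0,v_1,\dots)=(x+Tv_0;v_1,v_2,\dots)$$

maps $\Omega_{t+1}$ into $\Omega_t$, and hence maps $\Omega$ into itself.

By Birkhoff's recurrence theorem, a continuous self-map of a nonempty compact metric space has a recurrent point (see Furstenberg, 1981). So there is $\omega=(x_0;v_0,v_1,\dots)\in\Omega$ with $S^{t}\omega\to\omega$ along some sequence $t\to\infty$. Lift $x_0$ to $\mathbb R^m$, and set

$$x_i=x_0+T(v_0+\dots+v_{i-1}),\qquad X=\overline{\textstyle\bigcup_{i\ge0}(x_i+\Gamma)}.$$

Along the same sequence, $x_{t+i}\to x_i$ modulo $\Gamma$ for each $i$. Consequently,

$$\textstyle\bigcup_{i\ge i_0}(x_i+\Gamma)\ \text{ is dense in }X\text{ for every }i_0.\tag{9}$$

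We claim that for every $t\ge1$ there are a vector $\tau$ with $\|\tau\|\le1$ and levels $P_0\ge\ell_0>\dots>\ell_t\ge-P_0$ such that

$$\mathcal M_{x_i+\tau}\cap(\ell_{i+1},\ell_i)\ne\emptyset\qquad(0\le i<t).\tag{10}$$

To see this, use $\omega\in\overline{\Omega_t}$ to choose an itinerary $(x_0+\tau;v_0',v_1',\dots)\in\Omega_t$ with $\|\tau\|\le1$ and $\sum_{i<t}\|v_i'-v_i\|\le\delta$. In the corresponding sequence, let $\ell_i$ and $\ell_{i+1}$ be the values of $\varphi$ at the start and end of block $i$. The point $c_i=w^0+v_0+\dots+v_{i-1}$ is within $\delta$ of the start of block $i$, and $q+Tc_i\equiv x_i+\tau$ modulo $\Gamma$. Hence (8) gives (10). The essential point is that one offset $\tau$ serves all $i<t$.

*Step 4: dimension reduction.* Let $e\ge0$ be the least dimension of a bounded definable set $Q$ such that $\emptyset\ne X\cap U\subset Q$ for some open ball $U$. Such pairs exist, since one may take $Q=U$.

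Decompose a minimizing $Q$ into cells. Let $Q'$ be the closure of the union of the cells of dimension less than $e$ and the frontiers of all cells. By (F3), $\dim Q'<e$, so some point of $X\cap U$ lies outside $Q'$. This point belongs to an $e$-dimensional cell $\Sigma$ and to the closure of no other cell. Replacing $U$ by a small ball around it, we may assume

$$\emptyset\ne X\cap U\subset\Sigma.\tag{11}$$

Consider parameters $\theta=(\tau,\lambda_0,\dots,\lambda_{R+1})$ with $\|\tau\|\le1$ and $P_0\ge\lambda_0>\dots>\lambda_{R+1}\ge-P_0$. Define

$$G_a(\theta)=\{x\in\Sigma:\mathcal M_{x+\tau}\cap(\lambda_{a+1},\lambda_a)\ne\emptyset\},\qquad0\le a\le R.$$

The $R+1$ intervals are disjoint, so (6) gives $\bigcap_aG_a(\theta)=\emptyset$. Let $Y(\theta)$ be the closure of

$$\bigcup_{a=0}^R\Big(\operatorname{fr}G_a(\theta)\cup\operatorname{fr}\big(\Sigma\setminus G_a(\theta)\big)\Big).$$

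The sets $Y(\theta)$ form a definable family of compact subsets of $\overline\Sigma$, each of dimension less than $e$ by (F3). A connected subset of $\Sigma$ that meets every $G_a(\theta)$ cannot be contained in all of them. It therefore meets both $G_a(\theta)$ and $\Sigma\setminus G_a(\theta)$ for some $a$, and so it meets $Y(\theta)$.

Let $\xi_1,\xi_2,\dots$ be a dense sequence in $X\cap U$, and fix $n\ge1$. For $j\le n$, choose a connected relatively open neighbourhood $V_j$ of $\xi_j$ in $\Sigma$, of diameter less than $1/n$. By (11), $V_j$ contains a neighbourhood of $\xi_j$ in $X$. By (9), we can therefore choose $0=t_0<t_1<\dots<t_{R+1}$ so that each of the sets

$$\bigcup_{t_a\le i<t_{a+1}}(x_i+\Gamma),\qquad0\le a\le R,$$

meets all of $V_1,\dots,V_n$.

Apply (10) with $t=t_{R+1}$, and put $\theta_n=(\tau,\ell_{t_0},\dots,\ell_{t_{R+1}})$. By periodicity of $\mathcal M$, every $V_j$ meets every $G_a(\theta_n)$. Thus $Y(\theta_n)$ is nonempty and passes within $1/n$ of each of $\xi_1,\dots,\xi_n$. If $e=0$, this is already a contradiction.

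If $e>0$, take a Hausdorff convergent subsequence of the sets $Y(\theta_n)$, which exists because $\overline\Sigma$ is compact. Its limit contains every $\xi_j$, and hence contains $X\cap U$. By (F4), this limit is definable and has dimension less than $e$. This contradicts the choice of $e$. □

The next lemma is the usual descent estimate, as in Xu et al. (2015).

**Lemma 4.2.** *Under (B1),*

$$E(\mathbf w^k)-E(\mathbf w^{k+1})\ge\eta(2-\eta L)\|\nabla_{\mathbf w^*}E(\mathbf w^k)\|^2.\tag{12}$$

**Proof.** Put $\Delta=\mathbf w^{k+1}-\mathbf w^k$. Since $\kappa\le L$ on the segment joining the two iterates,

$$\begin{aligned}E(\mathbf w^{k+1})-E(\mathbf w^k)&=2\int_0^1\operatorname{Re}\big(\nabla_{\mathbf w^*}E(\mathbf w^k+t\Delta)^H\Delta\big)\,dt\\&\le2\operatorname{Re}\big(\nabla_{\mathbf w^*}E(\mathbf w^k)^H\Delta\big)+L\|\Delta\|^2.\end{aligned}$$

Substituting (2) gives (12). □

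**Lemma 4.3.** *Assume (B1), (B2) and $\max\{\|\mathbf d\|,E(\mathbf w^0)^{1/2}\}\le B$. There are a $\Lambda_f$-compact set $K_f\subset D_f$, a $\Lambda_g$-compact set $K_g\subset D_g$ and a constant $c_2$ such that*

$$p_j^k\in K_f,\qquad s_{nj}^k\in K_g,\qquad|w_{0n}^k|\le c_2\qquad\text{for all }k,n,j.$$

*They depend only on $f,g,Z_f,Z_g,L,\rho,B$ and the inputs.*

**Proof.** By (12), $|y_j^k|\le2B$, so (B2) supplies $K_f$. Fix an index $j_0$ with $\mathbf z_{j_0}\ne0$. We shall use

$$\frac{\partial p_j}{\partial w_{0n}}=g(s_{nj}),\qquad\Big\|\frac{\partial p_j}{\partial\mathbf u_n}\Big\|=|w_{0n}|\,|g'(s_{nj})|\,\|\mathbf z_j\|.\tag{13}$$

*Case $\rho=0$.* Here $f'$ and $g'$ have no zeros. By (3), at every iterate

$$\|\partial p_j/\partial\mathbf w\|\le c_1:=\sqrt L\big/\min_{K_f}|f'|.$$

Then (13) gives $|g(s_{nj}^k)|\le c_1$, and (B2) supplies $K_g$. By (13) again, $|w_{0n}^k|\le c_1/(\|\mathbf z_{j_0}\|\min_{K_g}|g'|)$.

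*Case $\rho>0$.* Since $f$ is nonconstant, each $\hat p\in K_f$ is the centre of a closed disc $D\subset D_f$ of diameter at most $1$ such that $2\beta(\hat p):=\min_{\partial D}|f-f(\hat p)|>0$. For all $p$ near $\hat p$, we then have $|f-f(p)|>\beta(\hat p)$ on $\partial D$. Finitely many such neighbourhoods and their $\Lambda_f$-translates cover $K_f$. Hence there is $\beta>0$ such that every $p\in K_f$ is interior to a closed disc $D\subset D_f$ of diameter at most $1$ with $|f-f(p)|>\beta$ on $\partial D$.

Take $p=p_j^k$ and $\rho_1=\min\{\rho,\beta/\sqrt L\}$. On the ball $\|\mathbf w-\mathbf w^k\|\le\rho_1$, inequality (3) gives $|y_j(\mathbf w)-y_j^k|\le\beta$. So $p_j(\mathbf w)$ avoids $\partial D$ and, by connectedness, stays in $D$. Cauchy's estimate along complex lines yields

$$\|\partial p_j/\partial\mathbf w\|\le c_1:=2/\rho_1\qquad\text{whenever }\|\mathbf w-\mathbf w^k\|\le\rho_1/2.\tag{14}$$

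As before, (13) and (B2) supply $K_g$.

Choose $0<r_1\le\rho_1\|\mathbf z_{j_0}\|/2$ so that the closed $r_1$-neighbourhood of $K_g$ lies in $D_g$. The function $s\mapsto\max_{|\zeta|\le r_1}|g'(s+\zeta)|$ is continuous, periodic and positive on $K_g$, so it has a lower bound $c_0>0$ there. Varying only $\mathbf u_n$ within the ball in (14) moves $s_{nj_0}$ over the whole disc of radius $r_1$ about $s_{nj_0}^k$. Thus (13) and (14) give $|w_{0n}^k|\le c_1/(c_0\|\mathbf z_{j_0}\|)$. □

**Theorem 4.4.** *Let $\{\mathbf w^k\}\subset\mathcal D$ be generated by (2).*

*(i) If (B1) holds, then $E(\mathbf w^k)$ is nonincreasing and $\nabla_{\mathbf w^*}E(\mathbf w^k)\to0$.*

*(ii) If (B1) and (B2) hold, then $\mathbf w^k$ converges to a stationary point $\mathbf w^\star\in\mathcal D$ with $\eta\kappa(\mathbf w^\star)<2$. Moreover, let $\varepsilon>0$ and $B$ satisfy $\eta L\le2-\varepsilon$ and $\max\{\|\mathbf d\|,E(\mathbf w^0)^{1/2}\}\le B$. Then*

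$$\sum_{k=0}^\infty\|\mathbf w^{k+1}-\mathbf w^k\|\le C,\qquad\min_{0\le i<k}\|\nabla_{\mathbf w^*}E(\mathbf w^i)\|\le\frac C{\eta k}\quad(k\ge1),\tag{15}$$

*where $C$ depends only on $f,g,N,Z_f,Z_g,L,\rho,\varepsilon,B$ and the inputs.*

*(iii) Conversely, if $\mathbf w^k\to\mathbf w^\star\in\mathcal D$ and $\eta\kappa(\mathbf w^\star)<2$, then some tail of the sequence satisfies (B1) and (B2).*

**Proof.** Part (i) follows by summing (12), since $E\ge0$.

For (ii), we treat the hidden net inputs and the labels as independent coordinates. Identify $\mathbb C^N\times\mathbb C^{NJ}\times\mathbb C^J$ with $\mathbb R^m$, write its points as $(\mathbf a,\mathbf s,\mathbf t)$, and put

$$\Gamma=\{0\}\times\Lambda_g^{NJ}\times\{0\},\qquad\tilde p_j=\sum_na_ng(s_{nj}),\qquad P=\sum_j|f(\tilde p_j)-t_j|^2.$$

The function $P$ is real analytic and $\Gamma$-periodic on the open set $O$ where all $s_{nj}\in D_g$ and all $\tilde p_j\in D_f$. With the objects of Lemma 4.3, define

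$$K=\{(\mathbf a,\mathbf s,\mathbf t):\ |a_n|\le c_2,\ s_{nj}\in K_g,\ \tilde p_j\in K_f\text{ for all }n,j,\ \ \|\mathbf t\|\le B\}.$$

This is a closed invariant subset of a $\Gamma$-compact set. Hence it is $\Gamma$-compact, and it lies in $O$.

Let $T\mathbf w=(\mathbf w_0,(s_{nj}(\mathbf w))_{n,j},0)$ and $q=(0,0,\mathbf d)$. Then $T$ is linear, $E(\mathbf w)=P(q+T\mathbf w)$, and $q+T\mathbf w^k\in K$ by Lemma 4.3. Each step of (2) is $-\eta/2$ times the real gradient, so (12) gives (4) with $\sigma=\varepsilon/2$ and $b=1/L$.

Theorem 4.1 now gives the first bound in (15), with the stated dependence of $C$. The second bound follows from (2). In particular, $\mathbf w^k$ converges to some $\mathbf w^\star$. Since $K$ is closed, $q+T\mathbf w^\star\in K\subset O$, so $\mathbf w^\star\in\mathcal D$. By continuity, $\mathbf w^\star$ is stationary and $\kappa(\mathbf w^\star)\le L$.

For (iii), choose $L$ with $\kappa(\mathbf w^\star)<L<2/\eta$. Then choose $\rho>0$ so that the closed ball of radius $2\rho$ about $\mathbf w^\star$ lies in $\mathcal D$ and has $\kappa\le L$ throughout. A tail of the training path lies in the concentric closed ball of radius $\rho$, which gives (B1). The net inputs on this ball form compact subsets of $D_g$ and $D_f$, which gives (B2). □

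**Corollary 4.5.** *(a) Let each of $f,g$ be a nonconstant polynomial, a nonconstant elliptic function, or one of $\sin,\cos,\sinh,\cosh$. Then (B1) alone implies all the conclusions of Theorem 4.4(ii).*

*(b) Let $g=\tanh$, and let $f$ be $\tanh$ or the identity. Suppose that the training path lies in $\mathcal D$ and that $\kappa\le L<2/\eta$ on it. Then the weights converge to a point of $\mathcal D$ if and only if the net inputs of the tanh neurons have bounded real parts.*

**Proof.** Apply Theorem 4.4 with the unsaturated sets listed in Section 2.2. In (b), $\rho=0$ is allowed because $\tanh'=1/\cosh^2$ has no zeros. The necessity in (b) follows from continuity of the net inputs on $\mathcal D$. □

## 5. Examples

The first example shows that (B2) cannot be dropped. The other two apply Theorem 4.1 with no hypothesis on the behaviour of the iterates.

**Example 5.1 (Saturation).** Take $M=N=1$, $f(s)=s$, $g=\tanh$, and the two samples $(1,1)$ and $(2,1)$. Writing $\mathbf w=(a,u,v)$ and $t=u+v$, we have

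$$E=|a\tanh t-1|^2+|a\tanh2t-1|^2.$$

The set $\mathcal S=\{\mathbf w\in\mathbb R^3:E\le1/100\}$ is closed and nonempty. On it,

$$\frac9{11}\le\frac{\tanh t}{\tanh2t}=\frac{1+\tanh^2t}2<1,\tag{16}$$

so $|t|>1$ and $|a|<1.4$. On the complex $1/4$-neighbourhood of $\mathcal S$, we have $|\operatorname{Re}t|>1/2$ and $|a|<2$. Hence $\kappa\le L$ and $\|\nabla_{\mathbf w^*}E\|\le G$ there, for some positive constants $L$ and $G$.

Let $\mathbf w^0\in\mathcal S$ and $\eta<\min\{2/L,1/(4G)\}$. A step from $\mathcal S$ is real and stays in this neighbourhood, so the calculation in Lemma 4.2 shows that it ends in $\mathcal S$. By induction, (B1) holds with $\rho=0$.

The ratio in (16) has nonzero derivative for $t\neq0$, and $a\ne0$ on $\mathcal S$. So $(a,t)\mapsto(y_1,y_2)$ has rank two there. A stationary point in $\mathcal S$ would therefore have zero error, which contradicts (16). By Theorem 4.4(i), the sequence has no cluster point, and thus $\|\mathbf w^k\|\to\infty$.

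**Example 5.2 (Quasi-periodic objectives).** Let $\varphi(w)=P(Tw)$, where $P$ is real analytic and $\mathbb Z^m$-periodic on $\mathbb R^m$. Every real trigonometric polynomial with arbitrary real frequencies has this form. Let $H>0$ bound the Hessian of $\varphi$, and fix $0<\varepsilon<2$.

Gradient descent with constant step $0<\eta\le(2-\varepsilon)/H$ satisfies (4) with $\sigma=\varepsilon/2$, $b=2/H$ and $K=\mathbb R^m$. It therefore converges from every initial point, and the length of its path is bounded independently of that point and of $\eta$.

**Example 5.3 (An activity penalty).** Let $f$ be meromorphic on $\mathbb C$, let $g$ be non-saturating, and fix the samples and $\lambda>0$. Consider

$$E_\lambda=E+\lambda\|\mathbf w_0\|^2+\lambda\sum_{n,j}|g(s_{nj})|^2.$$

For $g=\sin$, this penalty does not bound the hidden weights. Nevertheless, for every $B$ there are $\eta_0,C>0$ with the following property. If $E_\lambda(\mathbf w^0)\le B$ and $\eta\le\eta_0$, then iteration (2) applied to $E_\lambda$ has length at most $C$ and converges to a stationary point of $E_\lambda$.

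To prove this, lift $E_\lambda$ to a function $P_\lambda$ on $O$ as in Theorem 4.4, and let $K=\{P_\lambda\le B,\ \mathbf t=\mathbf d\}$. On $K$, the vector $\mathbf a$ is bounded and the $s_{nj}$ lie in a $\Lambda_g$-compact subset of $D_g$. Both $\tilde p_j$ and $f(\tilde p_j)$ are bounded, so $\tilde p_j$ lies in a compact subset of $D_f$. Thus $K$ is $\Gamma$-compact, and the first two derivatives of $P_\lambda$ are bounded on a uniform neighbourhood of $K$. For small $\eta$, the induction of Example 5.1 keeps the lifted iterates in $K$ and gives (4) with fixed $\sigma$ and $b$. Theorem 4.1 then applies.

## 6. Conclusions

Boundedness and convergence of the AFCNGD weights both follow from a curvature bound below $2/\eta$ near the training path, provided that no neuron saturates. Saturation is impossible for polynomial, sine-type and elliptic activations. For tanh, it is the only way convergence can fail under the curvature bound. The underlying length theorem does not involve the network structure and applies to other quasi-periodic analytic objectives.

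The results have three limitations. Assumptions (B1) and (B2), like (A1), are conditions on the run. The constant $C$ is obtained by contradiction and is not explicit. The limit is shown to be stationary, but not to be a minimizer.
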